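# Speed Forces Convergence in Learning-to-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC-Bayesian learning-to-optimize, an algorithm is scored by its convergence risk, the expected loss on those problems for which it converges. Its convergence probability is prescribed separately, so that one can be traded for the other. We ask what the exchange rate is, and answer this for first-order methods with learned coefficients on least-squares problems. If the Gram matrix has a log-concave distribution and the right-hand side is fixed, a $k$-step method diverges with probability at most $(k+1)^2$ times its relative convergence risk. The constant is optimal and does not depend on the dimension. A version with a distribution-dependent constant holds for every positive continuous density on a connected domain. Consequently, at condition number $\kappa$, the trade-off ends after $(\frac14+o(1))\sqrt\kappa\log\kappa$ iterations, and the factor $\frac14$ is exact. We also determine the exponent of the optimal convergence risk. For Gaussian ridge regression with parameter $\mu$, the optimum is $\exp(-(2+o(1))\mu^{1/3}k^{2/3})$ for every prescribed probability in $(0,1)$, and the Heavy-ball method attains it. Without conditioning, no method of the same class improves on $\exp(-O(\sqrt k))$.

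## 1 Introduction

Consider a family of problems

$$\min_x\ \ell(x,\theta),$$

whose parameter $\theta$ is a realization of a random variable $\mathfrak S$. An algorithm with hyperparameters $\alpha$ is run for $k$ iterations. Write $\ell_0(\theta)$ for its initial loss and $\ell(\alpha,\theta)$ for its final loss. Sucker and Ochs (2023) allow such an algorithm to fail occasionally, and describe it by two numbers:

i) The *convergence probability* is the mass of the problems on which the loss does not increase:
$$p(\alpha):=\mathbb P_{\mathfrak S}[C(\alpha)],\qquad C(\alpha):=\{\theta:\ \ell(\alpha,\theta)\le\ell_0(\theta)\}.$$

ii) The *convergence risk* measures speed on these problems only:
$$\mathcal R_c(\alpha):=\mathbb E_{\mathfrak S}\bigl[\ell(\alpha,\mathfrak S)\mid C(\alpha)\bigr].$$

Since failures are not charged, it appears that $\mathcal R_c$ can be made small by giving up the inconvenient problems. Sucker and Ochs therefore impose $p(\alpha)\ge\epsilon$ through the prior, and offer $\epsilon$ to the user as a way of exchanging reliability for speed. To our knowledge, it has not been asked which pairs $(p(\alpha),\mathcal R_c(\alpha))$ can occur.

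In this paper we study this question for quadratic losses and all first-order methods with learned coefficients. These include the method learned by Sucker and Ochs, the Heavy-ball iteration

$$x^{(j+1)}=x^{(j)}-\tau\nabla\ell(x^{(j)},\theta)+\beta\,(x^{(j)}-x^{(j-1)}),\qquad x^{(-1)}=x^{(0)}.\tag{1}$$

In its simplest form, our answer is

$$1-p(\alpha)\ \le\ (k+1)^2\,\frac{\mathcal R_c(\alpha)}{\ell_0}.\tag{2}$$

Failures are thus charged after all. Between the problems that are solved accurately and those that diverge lies a layer of problems that count as convergent but are hardly improved. With $k$ iterations, this layer cannot be made thinner than order $k^{-2}$. A method that gives up a fraction $q$ of the problems therefore needs at least $\sqrt{q/\delta}-1$ iterations to reach relative convergence risk $\delta$. If the condition number is bounded, a method that gives up nothing needs only $O(\log(1/\delta))$.

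### 1.1 Our Contributions

- We prove a dimension-free lower bound on the convergence risk in terms of the divergence probability, for log-concave and certain heavy-tailed distributions (Theorem 5.1). Actual algorithms attain it up to a factor $1+O(1/k)$ at every fixed probability (Theorem 5.2). The order $k^{-2}$ persists without any concavity assumption (Theorem 5.4).
- We locate the end of the trade-off at $\frac14\sqrt\kappa\log\kappa$ iterations. We compute the full trade-off curve, on a logarithmic scale, for a family in which it lasts exactly that long (Theorem 6.1).
- We find the exponent of the optimal convergence risk for bounded and unbounded spectra (Theorem 6.3). It does not depend on $\epsilon$, and the two hyperparameters of (1) suffice to attain it. For unbounded spectra it is of larger order than the exponent of the best unconditioned risk.

## 2 Related Work

**Learning-to-Optimize with Guarantees.** The quantities $p$ and $\mathcal R_c$ are due to Sucker and Ochs (2023). Sucker, Fadili and Ochs (2024) extend the framework to general sublevel sets and to learned update rules. Sambharya and Stellato (2024) give data-driven guarantees for classical and learned optimizers, and Ranjan, Park and Stellato (2026) learn first-order methods through a distributionally robust objective. These works bound the performance of a trained method from above. *We bound the convergence risk from below, for every choice of hyperparameters, and hence for every prior and every amount of data.*

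**Average-Case Analysis.** Pedregosa and Scieur (2020) minimize the unconditioned risk on random quadratics by means of orthogonal polynomials. Scieur and Pedregosa (2020) show that Polyak's (1964) parameters are asymptotically optimal when the spectral density is positive on a compact interval. Cunha et al. (2022) treat spectra that reach zero, including Gamma densities. The objective in these works is a quadratic form in the residual polynomial. The convergence risk is not, because the conditioning event moves with the polynomial. *We show that the optimal rate of Scieur and Pedregosa survives conditioning, and that for unbounded spectra conditioning changes the order of the exponent.*

**Level Sets of Polynomials.** The localization method of Lovász and Simonovits (1993) gives dimension-free inequalities for polynomials under log-concave measures (Carbery and Wright, 2001). Closest to Theorem 5.1 are the dilation inequalities of Nazarov, Sodin and Volberg (2002), Bobkov and Nazarov (2008) and Fradelizi (2009). Applied to two comparable levels, they already yield the order $d^{-2}$ in Theorem 5.1, with a non-optimal constant. Arutyunyan and Kosov (2016) also bound the mass between two level sets, in other regimes. *We use the same reduction to one dimension as Fradelizi, and obtain the optimal constant by estimating the truncated integral directly instead of level by level.*

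**Extremal Polynomials.** Lemmas 3.3 and 3.4 below are forms of classical inequalities of Lukács and Szegő (see Szegő, 1975). Proposition 6.4, which serves only for comparison, reflects the known growth of orthogonal polynomials for exponential weights (Rakhmanov, 1982). *We include short proofs of these three statements and claim no novelty for them.*

## 3 Preliminaries and Notation

Random variables are written in Fraktur font, $|\cdot|$ applied to a set is Lebesgue measure, and $u_k\sim v_k$ means $u_k/v_k\to1$. Throughout, $s\in[-1,0]$.

**Definition 3.1.** A probability measure $\nu$ on $\mathbb R^m$ is *$s$-concave* if
$$\nu\bigl((1-t)X+tY\bigr)\ge\bigl((1-t)\nu(X)^s+t\,\nu(Y)^s\bigr)^{1/s}$$
for all $t\in[0,1]$ and all compact $X,Y$ of positive measure. For $s=0$ the right-hand side is $\nu(X)^{1-t}\nu(Y)^t$, and $\nu$ is called *log-concave*. A measure on a segment is *$s$-affine* if it has a density $w$ such that $w^{s/(1-s)}$ is affine, or $\log w$ if $s=0$.

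Gaussian measures and uniform measures on convex bodies are log-concave, and $s$-affine measures are $s$-concave. The class for $s=-1$ is the largest one considered here and contains the multivariate Cauchy distribution (Borell, 1975). Conditioning on a convex set preserves $s$-concavity. We need the following case of the localization theorem of Fradelizi and Guédon (2004).

**Lemma 3.2.** *Let $B\subset\mathbb R^m$ be compact and convex. Let $\varphi,h:B\to\mathbb R$ be bounded, with $\varphi$ upper and $h$ lower semicontinuous. Consider the $s$-concave probability measures $\nu$ on $B$ with $\int\varphi\,d\nu\ge0$. If there is such a measure, then the minimum of $\int h\,d\nu$ among them is attained at a Dirac measure or at an $s$-affine measure on a segment.*

**Lemma 3.3.** *If $f$ is a polynomial of degree at most $2d$ that is non-negative on $\mathbb R$, then for $u<v$,*
$$\int_u^vf(t)\,dt\ \ge\ \frac{v-u}{(d+1)^2}\,\max\{f(u),f(v)\}.$$

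Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. For $0<a<M$, define

$$\rho(a,M):=\frac{\sqrt M-\sqrt a}{\sqrt M+\sqrt a}=e^{-2\operatorname{artanh}\sqrt{a/M}},\qquad \omega_{a,M}(d\lambda):=\frac{\sqrt{aM}\ d\lambda}{\pi\lambda\sqrt{(\lambda-a)(M-\lambda)}}\quad\text{on }(a,M).$$

With the Chebyshev polynomial $T_k$, set
$$P_{a,M}(\lambda):=T_k\Bigl(\frac{M+a-2\lambda}{M-a}\Bigr)\Big/\,T_k\Bigl(\frac{M+a}{M-a}\Bigr)\in\mathcal P_k.$$
The denominator equals $(\rho^k+\rho^{-k})/2$ with $\rho=\rho(a,M)$. Hence

$$P_{a,M}^2\le\min\{1,\,4\rho(a,M)^{2k}\}\quad\text{on }[a,M].\tag{3}$$

**Lemma 3.4.** *The measure $\omega_{a,M}$ is a probability measure. For $P\in\mathcal P_k$ and continuous $v:[a,M]\to(0,\infty)$,*
$$\int_a^MP(\lambda)^2\,v(\lambda)\,\frac{d\lambda}\lambda\ \ge\ \pi\,\rho(a,M)^{2k+1}\exp\Bigl(\int\log v\ d\omega_{a,M}\Bigr).$$

Lemmas 3.3 and 3.4 are proved in Appendix A.1.

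## 4 Problem Setup

We consider the loss $\ell(x,\theta)=\frac12\|Ax-b\|^2$, where the matrix $A$ and the vector $b\in\mathbb R^n$ depend on $\theta\in\Theta\subset\mathbb R^m$. We put $H:=AA^T$ and start at $x^{(0)}=0$, so that $\ell_0=\frac12\|b\|^2$.

**Definition 4.1.** A *linear method* with $k\ge1$ iterations has the form
$$x^{(j+1)}=x^{(j)}-\sum_{i=0}^jW_{ji}\nabla\ell(x^{(i)},\theta),\qquad j=0,\dots,k-1.$$
Its hyperparameters $\alpha=(W_{ji})$ are matrices that do not depend on $\theta$. The method is *scalar* if they are all multiples of the identity. The set of scalar methods is denoted by $\mathcal H_k$.

Scalar methods include (1) and every schedule of step-sizes and momenta. Linear methods also include learned preconditioners. The residuals $r^{(j)}=b-Ax^{(j)}$ satisfy

$$r^{(j+1)}=r^{(j)}-\sum_{i\le j}AW_{ji}A^Tr^{(i)}.\tag{4}$$

For a scalar method this gives $r^{(k)}=P(H)b$ with $P\in\mathcal P_k$. Every $P\in\mathcal P_k$ occurs. Indeed, $k-1$ unit gradient steps produce the polynomials $(1-\lambda)^i$ for $i<k$, and the last step may subtract $\lambda$ times any linear combination of them.

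**Assumption 1.** The map $\theta\mapsto\ell(\alpha,\theta)$ is the restriction of a non-negative polynomial on $\mathbb R^m$ of degree at most $2d$.

By (4), this holds for all hyperparameters in each of the following cases.

| Methods | Affine in $\theta$ | Fixed | $d$ |
|---|---|---|---|
| scalar | $H$ | $b$ | $k$ |
| linear | $A$ | $b$ | $2k$ |
| linear | $A$ and $b$ | nothing | $2k+1$ |

**Notation 4.2.** We write $q(\alpha):=1-p(\alpha)$ for the divergence probability and $\mathcal R(\alpha):=\mathbb E_{\mathfrak S}[\ell(\alpha,\mathfrak S)]$ for the unconditioned risk. Whenever $\mathcal R_c(\alpha)$ appears, we assume $p(\alpha)>0$.

## 5 General Lower Bound on the Convergence Risk

For $q\in(0,1]$, define
$$I_s(q):=q\int_q^1\Bigl(\frac vq\Bigr)^s\frac{dv}v,$$
and put $I_s(0):=0$. This function is continuous in $q$ and non-decreasing in $s$. The extreme cases are $I_0(q)=q\log(1/q)$ and $I_{-1}(q)=q(1-q)$.

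**Theorem 5.1.** *Let Assumption 1 hold, let $\mathbb P_{\mathfrak S}$ be $s$-concave, and let $\ell_0\ge\underline\ell$ almost surely for a constant $\underline\ell>0$. Then*
$$p(\alpha)\,\mathcal R_c(\alpha)\ \ge\ \frac{\underline\ell}{(d+1)^2}\,I_s\bigl(q(\alpha)\bigr).$$
*In particular, $q(\alpha)\le(d+1)^2\,\mathcal R_c(\alpha)/\underline\ell$.*

The proof is in Appendix A.2. The first row of the table gives (2). No lower bound on $p(\alpha)$ is needed: a method that converges only on a tiny set of problems cannot be very accurate on that set. The next result shows that both the constant and the function $I_s$ are optimal.

**Theorem 5.2.** *Let $s\in[-1,0]$, $k\ge1$ and $q\in(0,1)$. There are a one-dimensional problem with $b=1$ and $s$-concave $H=\theta$, and a method $\alpha\in\mathcal H_k$ with $q(\alpha)=q$, such that*
$$p(\alpha)\,\mathcal R_c(\alpha)\ \le\ \frac{\ell_0}{(k+1)^2}\,I_s(q)\,\Bigl(1+\frac{q^{s-1}-1}{2k+2}\Bigr).$$

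The proof is in Appendix A.3. The last factor tends to one as $k\to\infty$, and also as $q\to1$. Thus the constant in (2) cannot be lowered for any $k$, even for log-concave distributions.

**Remark 5.3.** The proof of Theorem 5.1 uses only that the threshold defining $C(\alpha)$ is at least $\underline\ell$. It therefore covers general sublevel sets as well. The second inequality can also be integrated against any posterior $\mathbb Q$ with $\mathbb Q\{p>0\}=1$:
$$\mathbb E_{\mathbb Q}[q]\le(d+1)^2\,\mathbb E_{\mathbb Q}[\mathcal R_c]/\underline\ell.$$
Every PAC-bound on the convergence risk is thus also a bound on the divergence probability, whether or not the prior enforces one.

### 5.1 Distributions without Concavity

Concavity provides the constant. The order $d^{-2}$ comes from connectedness.

**Theorem 5.4.** *Let $\Theta$ be open and connected, let $\mathbb P_{\mathfrak S}$ have a continuous positive density on $\Theta$, and let $\ell_0$ be continuous and positive on $\Theta$. For every $\delta\in(0,\frac12)$ there is $c_\delta>0$, independent of $\alpha$ and $d$, such that under Assumption 1,*
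$$\delta\le p(\alpha)\le1-\delta\quad\Longrightarrow\quad\mathcal R_c(\alpha)\ge\frac{c_\delta}{(d+1)^2}.$$

The proof is in Appendix A.4.

## 6 Learning with a Prescribed Convergence Probability

**Assumption 2.** The vector $b\ne0$ is fixed, $\mathbb P_{\mathfrak S}$ is $(-1)$-concave, and $A$ or $H$ is affine in $\theta$.

The best relative convergence risk that any learning procedure can achieve over scalar methods is
$$V_k(\epsilon):=\inf\bigl\{\mathcal R_c(\alpha)/\ell_0\ :\ \alpha\in\mathcal H_k,\ p(\alpha)\ge\epsilon\bigr\}.$$
There is a trade-off to the extent that $V_k$ depends on $\epsilon$. By Theorem 5.1, every $\alpha\in\mathcal H_k$ satisfies

$$q(\alpha)\le(2k+1)^2\,\mathcal R_c(\alpha)/\ell_0.\tag{5}$$

### 6.1 The End of the Trade-Off

**Theorem 6.1.**

*i) Let Assumption 2 hold, and let the spectrum of $H$ lie in $[\mu,L]$, where $0<\mu<L<\infty$ and $\kappa:=L/\mu$. Then $V_k$ is constant on*
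$$0<\epsilon\le1-4(2k+1)^2e^{-4k/\sqrt\kappa}.$$
*If $k\ge c\sqrt\kappa\log\kappa$ for a fixed $c>\frac14$, the right endpoint tends to one as $\kappa\to\infty$.*

*ii) Fix $c>0$ and let $k=\lceil c\sqrt\kappa\log\kappa\rceil$. There are log-concave problem distributions as in i), one for each $\kappa$, such that for every $\epsilon\in(0,1]$,*
$$\lim_{\kappa\to\infty}\frac{-\log V_k(\epsilon)}{\log\kappa}=\max\Bigl\{4c,\ \min\Bigl\{\frac{4c}{\sqrt\epsilon},\,1\Bigr\}\Bigr\}.$$

The proof is in Appendix A.5. For $c<\frac14$, every $\epsilon<1$ gains a power of $\kappa$ over guaranteed convergence. For $c>\frac14$, lowering $\epsilon$ from $0.99$ to $0.01$ gains nothing at all once $\kappa$ is large.

**Remark 6.2.** A finite dataset can hide this. In the family from ii), take $c>\frac14$ and $\epsilon<1$, and tune the Chebyshev method to the best-conditioned fraction $\epsilon$ of the problems. The proof shows that the remaining convergent problems have probability at most $2(\log\kappa)/\kappa$. A dataset of size $o(\kappa/\log\kappa)$ misses them with probability tending to one. Every convergent run in it then has relative loss at most $\kappa^{-4c/\sqrt\epsilon+o(1)}$, far below the worst-case guarantee $\kappa^{-4c+o(1)}$. By (2), however, the true relative convergence risk is at least $\kappa^{-1+o(1)}$, far above that guarantee.

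### 6.2 The Optimal Convergence Risk

We now fix the distribution and let $k\to\infty$. The spectrum may be unbounded, in which case no worst-case tuning exists.

**Assumption 3.** There are $0<\mu<L\le\infty$ such that the spectrum of $H$ lies in $[\mu,L]$. There is a continuous function $w:(\mu,L)\to(0,\infty)$ with
$$\mathbb E_{\mathfrak S}\bigl[b^T\varphi(H)b\bigr]=\|b\|^2\int_\mu^L\varphi(\lambda)\,w(\lambda)\,d\lambda\qquad\text{for all Borel }\varphi\ge0.$$
If $L=\infty$, there are $\gamma,\sigma>0$ such that, as $t\to\infty$,
$$-\log w(t)\sim-\log\mathbb P_{\mathfrak S}\{\|H\|>t\}\sim(t/\sigma)^\gamma.$$

**Theorem 6.3.** *Let Assumptions 2 and 3 hold, and define*
$$\begin{aligned}
E_k&:=-2k\log\rho(\mu,L),&M_k&:=L,&&\text{if }L<\infty,\\
E_k&:=\bigl(4k\sqrt{\mu/\sigma}\bigr)^{\frac{2\gamma}{2\gamma+1}},&M_k&:=\sigma E_k^{1/\gamma},&&\text{if }L=\infty.
\end{aligned}$$
*Then for every $\epsilon\in(0,1)$,*
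$$V_k(\epsilon)=e^{-(1+o(1))E_k}.$$
*This rate is attained by (1) with $\tau=4/(\sqrt{M_k}+\sqrt\mu)^2$ and $\beta=\rho(\mu,M_k)^2$. Every sequence of methods that attains it has divergence probability at most $e^{-(1+o(1))E_k}$.*

### 6.3 The Value of Conditioning

For bounded spectra, Theorem 6.3 returns the worst-case rate. For unbounded spectra, it should be compared with the following bound.

**Proposition 6.4.** *Let Assumptions 2 and 3 hold with $L=\infty$. Then*
$$-\log\inf_{\alpha\in\mathcal H_k}\frac{\mathcal R(\alpha)}{\ell_0}=\begin{cases}O\bigl(k^{\frac{2\gamma-1}{2\gamma}}\bigr),&\gamma>\frac12,\\ O(\log k),&\gamma=\frac12,\\ O(1),&\gamma<\frac12.\end{cases}$$

Both results are proved in Appendix A.6. In each case the bound is $o(E_k)$. Conditioning on convergence therefore improves the order of the exponent. The improvement comes entirely from discarding a set of problems whose probability is already smaller than any power of $1/k$.

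## 7 Examples

### 7.1 Ridge Regression

Let $A=(\mathfrak X,\ \sqrt\mu\,I)$, where $\mathfrak X$ is an $n\times n'$ standard Gaussian matrix with $n'\ge n$. The first block of the minimal-norm solution of $Ax=b$ is the ridge estimator, and $H=\mu I+\mathfrak X\mathfrak X^T$.

By orthogonal invariance, $w$ is the mean eigenvalue density of $H$. The eigenvalues of $\mathfrak X\mathfrak X^T$ have joint density proportional to $\prod_ix_i^{(n'-n-1)/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|$. Hence
$$w(\mu+x)=x^{(n'-n-1)/2}e^{-x/2}u(x),$$
where $u$ is continuous, positive, and asymptotic to a multiple of $x^{n-1}$. Moreover, $\int_t^\infty w\le\mathbb P\{\|H\|>t\}\le n\int_t^\infty w$. So Assumption 3 holds with $\gamma=1$ and $\sigma=2$, which gives

$$V_k(\epsilon)=e^{-(2+o(1))\mu^{1/3}k^{2/3}},\qquad\inf_{\mathcal H_k}\mathcal R\ \ge\ e^{-O(\sqrt k)}.$$

If instead $n=n'=1$ and $\mathfrak X$ has density $\frac12e^{-|x|}$, then $\gamma=\frac12$ and $\sigma=1$. Now $V_k(\epsilon)=e^{-(2+o(1))\mu^{1/4}\sqrt k}$, while the unconditioned risk decays at most polynomially.

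### 7.2 The Distribution of Sucker and Ochs

In their experiments on the trade-off, $L$ is uniform on $[1,5000]$ and $b$ is an independent non-degenerate Gaussian vector. Further, $A=\Pi A_0\Pi^T$, where $\Pi$ is a random permutation matrix and the diagonal matrix $A_0$ interpolates linearly between $\sqrt{0.05}$ and $\sqrt L$.

A scalar method has final loss $\frac12\|P(A_0^2)\Pi^Tb\|^2$. The parameter $\theta=(\sqrt L,\Pi^Tb)$ has a continuous positive density on the connected set $(1,\sqrt{5000})\times(\mathbb R^{50}\setminus\{0\})$. Thus Theorem 5.4 applies with $d=2k+1$. By (3), there are methods with $p=1$ and exponentially small risk. It follows that any two prescribed probabilities in $(0,1)$ give exactly the same optimal convergence risk for all sufficiently large $k$.

### 7.3 Necessity of the Assumptions

Connectedness cannot be dropped. If $n=1$ and $H$ equals $1$ or $3$ with equal probability, then gradient descent with unit step-size has $p=\frac12$ and $\mathcal R_c=0$.

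Quadratic losses cannot be replaced by smooth, strongly convex ones. Let $\ell(x,\theta)=\phi(x-\theta)$ with $\phi(z)=\frac12z^2+(|z|-1)_+^2$, and let $\theta$ be uniform on $[1,3]$. A unit gradient step maps the error $e=|x-\theta|$ to $2(e-1)_+$. Starting from zero, the error after $k$ steps is therefore $(2-2^k(2-\theta))_+$. Hence $p=\frac12$ and $\mathcal R_c\le\phi(2)\,2^{1-k}$. Here the intermediate layer is exponentially thin.

## 8 Conclusion

For linear methods on connected families of least-squares problems, the convergence risk controls the divergence probability. Reliability can be exchanged for speed only down to a relative accuracy of order $k^{-2}$. Beyond that accuracy, minimizing the convergence risk drives the convergence probability to one without any constraint on the prior. Conditioning remains useful for unbounded spectra, where we determined the optimal exponent and showed that the Heavy-ball method attains it.

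**Limitations.** First, the results do not cover coefficients that depend on the instance, as in line searches, conjugate gradients or neural update rules. Second, they concern the conditional mean, and a median does not see the intermediate layer. Third, the constant in Theorem 5.4 depends on the distribution, and Theorem 6.3 is asymptotic in $k$ for a fixed dimension. Fourth, the experiments of Sucker and Ochs use $k=50$ and $\kappa=10^5$, for which $\frac14\sqrt\kappa\log\kappa\approx910$. Our results neither contradict those experiments nor explain the conservative behaviour reported there.

## A Missing Proofs

### A.1 Proofs of Lemmas 3.3 and 3.4

Let $Q_j$ be the Legendre polynomials on $[0,1]$, normalized by $Q_j(1)=1$. They are orthogonal, with $\int_0^1Q_j^2=1/(2j+1)$.

*Proof of Lemma 3.3.* By an affine change of variables, it suffices to show $f(1)\le(d+1)^2\int_0^1f$. Since $f\ge0$ on $\mathbb R$, we can write $f=|\sum_{j\le d}a_jQ_j|^2$ with complex $a_j$. The Cauchy–Schwarz inequality gives
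$$f(1)=\Bigl|\sum_{j\le d}a_j\Bigr|^2\le\sum_{j\le d}(2j+1)\sum_{j\le d}\frac{|a_j|^2}{2j+1}=(d+1)^2\int_0^1f.\qquad\square$$

*Proof of Lemma 3.4.* Write $\rho=\rho(a,M)$, $\omega=\omega_{a,M}$ and
$$\lambda(z):=\frac{M+a}2-\frac{M-a}4\Bigl(z+\frac1z\Bigr).$$
We have $\rho^{-1}+\rho=2\frac{M+a}{M-a}$ and $\rho^{-1}-\rho=\frac{4\sqrt{aM}}{M-a}$. Hence $\lambda(\rho)=0$, and the Poisson kernel at $\rho$ is
$$\frac{1-\rho^2}{1-2\rho\cos t+\rho^2}=\frac{\sqrt{aM}}{\lambda(e^{it})}.$$
So $\omega$ is the image under $\lambda$ of the Poisson measure at $\rho$, and is a probability measure.

The function $F(z):=z^kP(\lambda(z))$ is a polynomial with $F(\rho)=\rho^k$. Subharmonicity of $\log|F|$ gives

$$\int\log|P|\,d\omega\ \ge\ k\log\rho.\tag{6}$$

Let $D(\lambda):=(1-\lambda/a)(1-\lambda/M)\in\mathcal P_2$. Then $d\lambda/\lambda=\pi|D|^{1/2}d\omega$. By Jensen's inequality,
$$\int_a^MP^2v\,\frac{d\lambda}\lambda\ \ge\ \pi\exp\int\Bigl(2\log|P|+\tfrac12\log|D|+\log v\Bigr)d\omega.$$
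Applying (6) to $P$ and to $D$ finishes the proof. $\square$

### A.2 Proof of Theorem 5.1

*Proof.* Put $f:=\ell(\alpha,\cdot)/\underline\ell$ and $c_d:=(d+1)^{-2}$, and define
$$h:=f\,\mathbf 1_{\{f<1\}}+c_d\,\mathbf 1_{\{f\ge1\}},\qquad G(u):=\int_u^1v^{s-1}dv,\qquad J(u):=u+I_s(u).$$
Since $c_d\le1$, the function $h$ is bounded and lower semicontinuous. We have $I_s(u)=u^{1-s}G(u)$, so $J'(u)=(1-s)u^{-s}G(u)\ge0$. Thus $J$ is continuous and non-decreasing, with $J(0)=0$ and $J(1)=1$.

We claim that every $s$-concave probability measure $\nu$ satisfies

$$\int h\,d\nu\ \ge\ c_d\,J\bigl(\nu\{f\ge1\}\bigr).\tag{7}$$

In proving (7), we may assume $\nu\{f\ge1\}>0$.

*Step 1: Dirac measures.* Both sides of (7) equal $c_d$.

*Step 2: $s$-affine measures on a segment.* The density $w$ is monotone, and it is continuous and positive in the interior of the segment. Parametrize the segment by $[0,1]$ so that $w$ is non-increasing. Let
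$$S(t):=\nu([t,1]),\qquad t_*:=\min\{t\in[0,1]:f(t)\ge1\}.$$
Then $S(t_*)\ge\nu\{f\ge1\}>0$, and in particular $t_*<1$.

First consider $[0,t_*]$, and suppose $t_*>0$, so that $f(t_*)=1$. Definition 3.1, applied to intervals $[t,1]$, shows that $G\circ S$ is convex on $[0,1)$. It vanishes at $0$ and has derivative $wS^{s-1}$. Therefore
$$G(S(t_*))\le t_*\,w(t_*)\,S(t_*)^{s-1},\qquad\text{that is,}\qquad t_*\,w(t_*)\ge I_s(S(t_*)).$$
Together with Lemma 3.3, this gives

$$\int_0^{t_*}hw\ \ge\ w(t_*)\int_0^{t_*}f\ \ge\ c_d\,t_*\,w(t_*)\ \ge\ c_d\,I_s(S(t_*)).\tag{8}$$

If $t_*=0$, the first and last terms of (8) both vanish.

Now consider $[t_*,1]$. There, $\{f<1\}$ is a finite union of disjoint intervals $U$, and $f=1$ at the left endpoint of each. For $y>0$, the set $U_y:=U\cap\{w>y\}$ is either empty or an interval with the same left endpoint. By Lemma 3.3,
$$\int_Ufw=\int_0^\infty\!\!\int_{U_y}f\,dt\,dy\ \ge\ c_d\int_0^\infty|U_y|\,dy=c_d\,\nu(U).$$
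On the rest of $[t_*,1]$ we have $h=c_d$. Hence $\int_{t_*}^1hw\ge c_d\,S(t_*)$. Adding (8) gives $\int h\,d\nu\ge c_dJ(S(t_*))$, and (7) follows because $J$ is non-decreasing.

*Step 3: General measures.* Suppose $\nu$ is supported in a closed ball. Put $u:=\nu\{f\ge1\}$ and $\varphi:=\mathbf 1_{\{f\ge1\}}-u$, which is upper semicontinuous. Lemma 3.2 provides a measure $\nu'$ as in Step 1 or Step 2 with $\nu'\{f\ge1\}\ge u$ and $\int h\,d\nu\ge\int h\,d\nu'$. Therefore $\int h\,d\nu\ge c_dJ(u)$. For arbitrary $\nu$, condition on balls of increasing radius and pass to the limit, using that $h$ is bounded and $J$ is continuous. This proves (7).

*Step 4: Conclusion.* We have $h\le f$ everywhere. Outside $C(\alpha)$ we have $f>1$ almost surely, and hence $h=c_d$. With $q=q(\alpha)$, (7) gives
$$\frac{p(\alpha)\mathcal R_c(\alpha)}{\underline\ell}+c_d\,q\ \ge\ \int h\,d\mathbb P_{\mathfrak S}\ \ge\ c_d\,J(q)=c_d\,q+c_d\,I_s(q).$$
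This is the first assertion. The second follows from $I_s(q)\ge I_{-1}(q)=q\,p(\alpha)$. $\square$

### A.3 Proof of Theorem 5.2

*Proof.* Let $K:=(k+1)^{-2}\sum_{j\le k}(2j+1)Q_j$. We have $|Q_j|\le1$ on $[0,1]$, and $Q_j>1$ on $(1,\infty)$ for $j\ge1$. Hence $|K|\le1$ on $[0,1]$ and $K>1$ on $(1,\infty)$. The Christoffel–Darboux formula reads $(1-t)K=(Q_k-Q_{k+1})/(2k+2)$. By orthogonality,

$$\int_0^1K^2=\frac1{(k+1)^2},\qquad\int_0^1(1-t)K^2=\frac1{2(k+1)^3}.\tag{9}$$

With $G$ as in A.2, let $\mathfrak T\ge0$ have the survival function $S$ determined by $G(S(t))=t\,G(q)$. This is an exponential distribution for $s=0$ and a shifted Pareto distribution for $s<0$. Its density $w=G(q)S^{1-s}$ is convex, and its distribution is $s$-affine and hence $s$-concave. Moreover,
$$S(1)=q,\qquad w(1)=I_s(q),\qquad w(0)=q^{s-1}I_s(q).$$

Since $|K(0)|=1/(k+1)<1$ and $K$ is not constant, there is $t_0>0$ with $|K(-t_0)|=1$. Let $H:=t_0+\mathfrak T$, and let $\alpha$ realize the polynomial $P(\lambda):=K(\lambda-t_0)/K(-t_0)\in\mathcal P_k$. The relative final loss is $K(\mathfrak T)^2$. So the method converges exactly when $\mathfrak T\le1$, and
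$$q(\alpha)=q,\qquad p(\alpha)\mathcal R_c(\alpha)=\ell_0\int_0^1K^2w.$$
By convexity, $w(t)\le I_s(q)\bigl(1+(q^{s-1}-1)(1-t)\bigr)$ on $[0,1]$. The claim now follows from (9). $\square$

### A.4 Proof of Theorem 5.4

*Proof.* Cover a compact subset of $\Theta$ of probability at least $1-\delta/2$ by finitely many open balls whose closures lie in $\Theta$. Add finitely many such balls along paths joining their centres. This gives balls $B_1,\dots,B_N$ with connected union. On this union, the density lies between constants $w_->0$ and $w_+<\infty$, and $\ell_0\ge\underline\ell>0$.

Choose $\eta>0$ such that $Nw_+\eta<\delta/2$, and such that $2\eta<|B_i\cap B_j|$ whenever this intersection is non-empty. None of these choices depends on $\alpha$ or $d$. Put
$$v_j:=|B_j\cap C(\alpha)|,\qquad v_j':=|B_j\setminus C(\alpha)|.$$

Suppose that every $j$ satisfies $v_j<\eta$ or $v_j'<\eta$. Since $|B_i\cap B_j|\le v_i+v_j'$, intersecting balls satisfy the same alternative. By connectedness, all balls do. Then $p(\alpha)$ or $q(\alpha)$ is at most $Nw_+\eta+\delta/2<\delta$, which contradicts the hypothesis.

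Hence some $j$ has $v_j,v_j'\ge\eta$. Theorem 5.1, applied to the uniform distribution on $B_j$ with $s=-1$, gives
$$\mathcal R_c(\alpha)\ \ge\ w_-\int_{B_j\cap C(\alpha)}\ell(\alpha,\theta)\,d\theta\ \ge\ \frac{w_-\,\underline\ell}{(d+1)^2}\cdot\frac{v_jv_j'}{v_j+v_j'}\ \ge\ \frac{w_-\,\underline\ell\,\eta}{2(d+1)^2}.\qquad\square$$

### A.5 Proof of Theorem 6.1

*Proof of i).* By (3), the method $P_{\mu,L}$ has $p=1$ and relative risk at most $4e^{-4k/\sqrt\kappa}$. The infimum defining $V_k(\epsilon)$ may therefore be restricted to methods with $p>0$ and $\mathcal R_c/\ell_0\le4e^{-4k/\sqrt\kappa}$. By (5), all of these satisfy
$$q\le4(2k+1)^2e^{-4k/\sqrt\kappa}.$$
So the constraint $p\ge\epsilon$ is void in the stated range. The right-hand side decreases in $k$ once $2k+1\ge\sqrt\kappa$, and it is $O(\kappa^{1-4c}\log^2\kappa)$ at $k=c\sqrt\kappa\log\kappa$. $\square$

*Proof of ii).* Consider the probability measure $du/((1+u)\log\kappa)$ on $[0,\kappa-1]$. Let $u_i$ be the nodes and $b_i^2$ the weights of its Gaussian quadrature rule with $k+1$ points. The rule is exact up to degree $2k+1$. Take $b=(b_i)$ and
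$$H=I+\theta\operatorname{diag}(u_i),\qquad\theta\text{ uniform on }[0,1].$$
The spectrum of $H$ lies in $[1,L_\theta]$, where $L_\theta:=1+\theta(\kappa-1)$. Write $\rho_\theta:=\rho(1,L_\theta)$. This is increasing in $\theta$, and for fixed $\theta>0$,

$$\rho_\theta^{2k}=\kappa^{-4c/\sqrt\theta+o(1)}.\tag{10}$$

Let $f$ be the relative final loss of a method with polynomial $P$. For $\theta>0$, the substitution $\lambda=1+\theta u$ and Lemma 3.4 give

$$f(\theta)=\frac1{\log\kappa}\int_1^{L_\theta}\frac{P(\lambda)^2\,d\lambda}{\lambda-1+\theta}\ \ge\ \frac1{\log\kappa}\int_1^{L_\theta}P^2\,\frac{d\lambda}\lambda\ \ge\ \frac{\pi\rho_\theta^{2k+1}}{\log\kappa}.\tag{11}$$

*Lower bounds on $V_k$.* Let $p=p(\alpha)\ge\epsilon$ and fix $\eta\in(0,1)$. The set $C(\alpha)\cap[(1-\eta)p,1]$ has measure at least $\eta p$. Since $\int_{C(\alpha)}f=p\,\mathcal R_c(\alpha)/\ell_0$, this set contains a point $\theta\ge(1-\eta)\epsilon$ with $f(\theta)\le\mathcal R_c(\alpha)/(\eta\ell_0)$. Apply (10) and (11), and then let $\eta\downarrow0$. This gives

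$$V_k(\epsilon)\ge\kappa^{-4c/\sqrt\epsilon+o(1)}.\tag{12}$$

Next, every method has either $p\ge1-\eta$ or $q>\eta$. In the second case (2) applies. Thus
$$V_k(\epsilon)\ge\min\Bigl\{V_k(1-\eta),\ \frac\eta{(k+1)^2}\Bigr\}.$$
Using (12) at $1-\eta$ and $k^2=\kappa^{1+o(1)}$, and letting $\eta\downarrow0$, we get $V_k(\epsilon)\ge\kappa^{-\max\{4c,1\}+o(1)}$. Combined with (12), this shows that the upper limit of $-\log V_k(\epsilon)/\log\kappa$ is at most
$$\min\bigl\{4c/\sqrt\epsilon,\ \max\{4c,1\}\bigr\}=\max\bigl\{4c,\ \min\{4c/\sqrt\epsilon,1\}\bigr\}.$$

*Upper bounds on $V_k$.* The method $P_{1,\kappa}$ gives $V_k(\epsilon)\le\kappa^{-4c+o(1)}$, which settles the case $\epsilon=1$.

For $\epsilon<1$, take $P=P_{1,L_\epsilon}$ and $\Delta:=(\log\kappa)/\kappa$. By (3), we have $f\le\min\{1,4\rho_\epsilon^{2k}\}$ on $[0,\epsilon]$, so $p\ge\epsilon$. On $[L_{\epsilon+\Delta},L_{\epsilon+2\Delta}]$,
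$$|P|\ \ge\ \rho_\epsilon^k\,T_k(1+2\Delta)\ \ge\ \tfrac12\rho_\epsilon^k\,(1+2\sqrt\Delta)^k.$$
Restricting the second integral in (11) to this interval shows that, for $\theta\ge\epsilon+2\Delta$,
$$f(\theta)\ \ge\ \frac{\Delta(\kappa-1)}{4\kappa\log\kappa}\,\rho_\epsilon^{2k}\,(1+2\sqrt\Delta)^{2k}=\exp\bigl((4c+o(1))\log^{3/2}\kappa\bigr).$$
For large $\kappa$ this exceeds one, so $C(\alpha)\subset[0,\epsilon+2\Delta]$. Hence
$$V_k(\epsilon)\le4\rho_\epsilon^{2k}+\frac{2\Delta}\epsilon=\kappa^{-\min\{4c/\sqrt\epsilon,\,1\}+o(1)}.$$
The two upper bounds together match the lower bound. $\square$

### A.6 Proofs of Theorem 6.3 and Proposition 6.4

*Proof of Theorem 6.3.* If $L=\infty$, the definitions give $(M_k/\sigma)^\gamma=4k\sqrt{\mu/M_k}=E_k$ and $M_k\to\infty$. In both cases, therefore,
$$-2k\log\rho(\mu,M_k)\sim E_k,\qquad\log k=o(E_k).$$

*Step 1: Upper bound.* Let $\rho=\rho(\mu,M_k)$ and $y=(1+\rho^2-\tau\lambda)/(2\rho)$. Since $\tau\mu=(1-\rho)^2$ and $\tau M_k=(1+\rho)^2$, we have $|y|\le1$ for $\lambda\in[\mu,M_k]$. The residual polynomials of (1) satisfy $P_{j+1}=2\rho yP_j-\rho^2P_{j-1}$ with $P_0=P_{-1}=1$. In terms of the Chebyshev polynomials $U_j$ of the second kind,
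$$P_k=\rho^k\bigl(U_k(y)-\rho\,U_{k-1}(y)\bigr).$$
Because $|U_j|\le j+1$ on $[-1,1]$, we get $P_k^2\le e_k:=(2k+1)^2\rho^{2k}$ on $[\mu,M_k]$.

Let $\delta_k:=\mathbb P_{\mathfrak S}\{\|H\|>M_k\}$. This is zero if $L<\infty$ and $e^{-(1+o(1))E_k}$ otherwise. For large $k$ we have $e_k\le1$, and hence
$$p\ge1-\delta_k\ge\epsilon,\qquad\frac{\mathcal R_c}{\ell_0}\le\frac{e_k+\delta_k}{1-\delta_k}=e^{-(1+o(1))E_k}.$$

*Step 2: Removing the conditioning.* Let $\alpha\in\mathcal H_k$ have $p(\alpha)>0$, polynomial $P$ and relative final loss $f$. Then $f=b^TP(H)^2b/\|b\|^2$ is a convex combination of the values of $P^2$ at the eigenvalues of $H$. The same combination of the values of $\min\{P^2,1\}$ is at most $\min\{f,1\}$. Taking expectations and using (5),

$$Z:=\int_\mu^L\min\{P^2,1\}\,w\ \le\ \frac{p(\alpha)\mathcal R_c(\alpha)}{\ell_0}+q(\alpha)\ \le\ \bigl(1+(2k+1)^2\bigr)\frac{\mathcal R_c(\alpha)}{\ell_0}.\tag{13}$$

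It remains to show that $-\log Z\le(1+o(1))E_k$, uniformly in $P\in\mathcal P_k$.

*Step 3: A dichotomy.* Let $\mu<a<M<L$ and $R:=\max_{[a,M]}|P|$.

Suppose $R\ge1$. Markov's inequality for polynomials gives $|P'|\le2k^2R/(M-a)$ on $[a,M]$. So $|P|\ge\frac12$ on a subinterval of length $(M-a)/(4k^2)$ adjacent to a maximizer.

Suppose $R<1$. Then $Z\ge\int_a^MP^2w$, and Lemma 3.4 applies with $v(\lambda)=\lambda w(\lambda)$.

In either case,

$$Z\ \ge\ \min\Bigl\{\frac{M-a}{16k^2}\min_{[a,M]}w,\ \ \pi\rho(a,M)^{2k+1}\exp\int\log(\lambda w)\,d\omega_{a,M}\Bigr\}.\tag{14}$$

*Step 4: Bounded spectrum.* For fixed $a$ and $M$, (14) gives $-\log Z\le-2k\log\rho(a,M)+O(\log k)$. Letting $a\downarrow\mu$ and $M\uparrow L$ proves the claim.

*Step 5: Unbounded spectrum.* Fix $a>\mu$. By Assumption 3, there is a constant $C_a$ with $-\log(\lambda w(\lambda))\le C_a\lambda^\gamma$ on $[a,\infty)$.

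Let $M>2a$. On $(a,M/2]$, the density of $\omega_{a,M}$ is at most $\sqrt{2a}/(\pi\lambda\sqrt{\lambda-a})$. On $[M/2,M)$, it is at most $2\sqrt{a/M}$ times the arcsine density of $[a,M]$. Thus, as $M\to\infty$,

$$\int\lambda^\gamma\,d\omega_{a,M}\le\frac{\sqrt{2a}}\pi\int_a^{M/2}\frac{\lambda^{\gamma-1}\,d\lambda}{\sqrt{\lambda-a}}+2\sqrt a\,M^{\gamma-\frac12}=\begin{cases}O(M^{\gamma-1/2}),&\gamma>\frac12,\\O(\log M),&\gamma=\frac12,\\O(1),&\gamma<\frac12.\end{cases}\tag{15}$$

In all three cases this is $o(M^\gamma)$. Now take $M=M_k$ in (14). The first term is $e^{-(1+o(1))E_k}$ by Assumption 3. For the second term,
$$-(2k+1)\log\rho(a,M_k)\sim\sqrt{a/\mu}\,E_k,\qquad-\int\log(\lambda w)\,d\omega_{a,M_k}\le o(E_k).$$
Hence $-\log Z\le(\sqrt{a/\mu}+o(1))E_k$, uniformly in $P$. Letting $a\downarrow\mu$ and using (13) proves the lower bound on $V_k(\epsilon)$.

The final assertion of the theorem follows from (5). $\square$

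*Proof of Proposition 6.4.* Fix $a>\mu$. We have $\mathcal R(\alpha)/\ell_0\ge\int_a^MP^2w$, so Lemma 3.4 gives
$$-\log\frac{\mathcal R(\alpha)}{\ell_0}\ \le\ -(2k+1)\log\rho(a,M)+C_a\int\lambda^\gamma\,d\omega_{a,M}.$$
Take $M=k^{1/\gamma}$. The first term is $O(k^{1-1/(2\gamma)})$, and the second is bounded by (15). $\square$

## References

- L. M. Arutyunyan and E. D. Kosov (2016). Deviation of polynomials from their expectations and isoperimetry. arXiv:1603.05308.
- S. G. Bobkov and F. L. Nazarov (2008). Sharp dilation-type inequalities with fixed parameter of convexity. *J. Math. Sci.* 152, 826–839.
- C. Borell (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6, 111–136.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.
- L. Cunha, G. Gidel, F. Pedregosa, D. Scieur and C. Paquette (2022). Only tails matter: Average-case universality and robustness in the convex regime. *ICML*. arXiv:2206.09901.
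- M. Fradelizi (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* 14, 2068–2090.
- M. Fradelizi and O. Guédon (2004). The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.* 31, 327–335.
- L. Lovász and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 359–412.
- F. Nazarov, M. Sodin and A. Volberg (2002). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *Algebra i Analiz* 14(2).
- F. Pedregosa and D. Scieur (2020). Average-case acceleration through spectral density estimation. *ICML*. arXiv:2002.04756.
- B. T. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4(5), 1–17.
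- E. A. Rakhmanov (1982). On asymptotic properties of polynomials orthogonal on the real axis. *Mat. Sb.* 119.
- V. Ranjan, J. Park and B. Stellato (2026). Learning distributionally robust first-order methods for convex optimization. arXiv:2605.06585.
- R. Sambharya and B. Stellato (2024). Data-driven performance guarantees for classical and learned optimizers. arXiv:2404.13831.
- D. Scieur and F. Pedregosa (2020). Universal average-case optimality of Polyak momentum. *ICML*. arXiv:2002.04664.
- M. Sucker, J. Fadili and P. Ochs (2024). Learning-to-optimize with PAC-Bayesian guarantees: Theoretical considerations and practical implementation. arXiv:2404.03290.
- M. Sucker and P. Ochs (2023). PAC-Bayesian learning of optimization algorithms. *AISTATS*. arXiv:2210.11113.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
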